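# A nearest-neighbor proof that stochastic neural networks approximate random field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give an elementary proof of the theorem of Xia and Shen that stochastic neural networks approximate random field models with continuous and categorical components under a generalized Wasserstein-2 distance. We write down a network with four hidden layers that stores a finite table of input–output pairs. It returns the output of a row nearest to its input, and its random weights serve only to break ties. The proof uses no smoothing, no transport map, and no earlier approximation theorem for neural networks. It also removes all assumptions on densities and weakens Lipschitz continuity to uniform continuity.

## 1. Introduction

A random field model assigns a distribution of outcomes to each value of the observed features. Such models are common in uncertainty quantification, and their outcomes are often of mixed type. In gene regulation, for example, one records both continuous expression levels and categorical gene states.

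Xia and Shen [1, Theorem 2.1] showed that a stochastic neural network (SNN) with independent Gaussian weights can approximate such a model under a generalized Wasserstein-2 ($W_2$) distance. Their proof smooths the categorical components and then invokes [2, Appendix H]. That result is reached through Gaussian fields and Gaussian mixtures, and it requires mixed derivatives of the density and a regularity condition on the domain. A later theorem [3, Theorem 2.2] has fewer assumptions but concerns a different, radial-basis-function architecture.

The shortest earlier route that we know uses noise outsourcing. One represents the target as a jointly measurable function of the input and an independent noise, and then applies a deterministic universal approximation theorem to that function. Sharma et al. [4] argue in this way when the function is continuous; see also [5, 6]. With the $L^2$ approximation theorem of [7], the argument can be adapted to mixed outcomes. It is brief because the two quoted theorems construct the sampler and the network.

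Our proof replaces both theorems with a nearest-neighbor rule, and its ingredients are classical. Nearest neighbors were used to estimate conditional distributions in [8] and to resample from them in [9]. Breaking distance ties with independent auxiliary variables is standard [10]. Networks that find a nearest neighbor by comparing affine scores go back at least to [11, 12], and winner-take-all networks with random synapses were used as samplers in [13]. We have not seen these ideas combined to prove the present theorem.

In this work, the target is a random field model

$$y_x=y(x;\omega)\in\mathbb R^d,\qquad x\in D\subseteq\mathbb R^n, \tag{1.1}$$

where $D$ is bounded and carries a Borel probability measure $\nu$. The first $d_1$ components of $y_x$ are real-valued, and the others are categories encoded as integers.

### 1.1. Our contributions

1. We construct an explicit SNN that samples uniformly from the nearest rows of any finite table.
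2. We deduce [1, Theorem 2.1] under weaker assumptions. The only outside results used are the triangle inequality for Wasserstein distances and dominated convergence.

### 1.2. Paper organization

Section 2 defines the network and states the results. Section 3 gives an example that needs the weaker assumptions, and Section 4 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves a corollary. Table 1 lists the main notation.

| Symbol | Description |
|---|---|
| $y_x$, $\hat y_x$ | The target and the SNN output at the input $x$ |
| $f_x$, $\hat f_x$ | Their probability measures |
| $\hat W_2$ | The generalized $W_2$ distance |
| $(x_k,y_k)$, $k=1,\dots,N$ | The rows of the table stored in the SNN |
| $\rho$ | The ReLU function, $\rho(s)=\max(s,0)$ |

*Table 1. Notation.*

## 2. A nearest-neighbor method for approximating random fields with SNNs

Fix $\lambda>0$. Following [1], for $v\in\mathbb R^d$ we set

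$$\|v\|^2:=\lambda\sum_{i=1}^{d_1}v_i^2+\sum_{i=d_1+1}^{d}\min(4v_i^2,1). \tag{2.1}$$

Both $\sqrt\lambda\,|s|$ and $\min(2|s|,1)$ are subadditive in $s$, so $\|v-v'\|$ is a metric. Moreover, $\|v\|\le\max(2,\sqrt\lambda)\|v\|_2$, where $\|\cdot\|_2$ is the Euclidean norm.

**Definition 2.1.** The **generalized $W_2$ distance** between probability measures $f$ and $\hat f$ on $\mathbb R^d$ with finite second moments is

$$\hat W_2(f,\hat f):=\inf_\pi\ \mathbb E_{(y,\hat y)\sim\pi}\big[\|y-\hat y\|^2\big]^{1/2},$$

where $\pi$ ranges over the couplings of $f$ and $\hat f$.

Like the $W_2$ distance over any separable metric space, $\hat W_2$ satisfies the triangle inequality [14].

**Assumption 2.1.**

1. For some $0<M<\infty$, every $y_x$ takes values in
$$B:=\{v\in\mathbb R^d:\max(\|v\|,\|v\|_2)\le\sqrt M\}.$$
2. The map $x\mapsto f_x$ is uniformly continuous on $D$ with respect to $\hat W_2$.

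These conditions follow from items 1 and 3 of [1, Assumption 2.1], the latter being the bound $\hat W_2(f_x,f_{x'})\le L\|x-x'\|_2$. Note that $\|v-v'\|^2\le4M$ for all $v,v'\in B$.

### 2.1. An SNN that samples a nearest neighbor

We use the feedforward SNN model of [1, 2]. It has ReLU hidden layers, a linear output layer, deterministic biases, and independent Gaussian weights, each with its own mean and variance. For now we allow zero variances. Corollary 2.1 shows that this is only a convenience.

Take a finite table of rows $(x_k,y_k)\in D\times B$, $k=1,\dots,N$, with repetitions allowed. Let $Z_1,\dots,Z_N$ be independent standard Gaussian variables, and let $c:=1+\operatorname{diam}(D)^2$. For $t>0$, define

$$
\begin{aligned}
u_k&=\rho\big(c+2x_k\cdot x-\|x_k\|_2^2\big),\\
s_k&=\rho(w_ku_k), && w_k=t^2+tZ_k\sim\mathcal N(t^2,t^2),\\
r_{kl}&=\rho(1+s_l-s_k), && l\ne k,\\
g_k&=\rho\Big(1-\sum_{l\ne k}r_{kl}\Big),\\
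\hat y_x&=\sum_{k=1}^N g_k\,y_k.
\end{aligned}
\tag{2.2}
$$

Each line of Eq. (2.2) is one layer of an SNN. The first layer scores the rows by their closeness to $x$, and the second perturbs the scores. The next two layers find the highest score, and the last reads that row.

Call row $k$ **nearest** to $x$ if it minimizes $\|x-x_k\|_2$. Let $\kappa(x)$ be the nearest row with the largest $Z_k$. The $Z_k$ are almost surely distinct, and by symmetry $\kappa(x)$ is uniformly distributed over the nearest rows.

**Lemma 2.1.** The output of Eq. (2.2) always lies in $B$. If $x\in D$ and the $Z_k$ are distinct, then $\hat y_x=y_{\kappa(x)}$ for all sufficiently large $t$, where the threshold depends on $x$ and the $Z_k$.

### 2.2. Universal approximation ability of the SNN

**Theorem 2.1.** Suppose that the random field model Eq. (1.1) satisfies Assumption 2.1. Then, for every $\epsilon_1>0$, there is an SNN of the form Eq. (2.2) such that

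$$\int_D\hat W_2^2(f_x,\hat f_x)\,\nu(\mathrm dx)\le\epsilon_1. \tag{2.3}$$

Lemma 2.1 and Theorem 2.1 are proved in Appendix A. The table lists each point $a$ of a fine net of $D$ many times, paired with outcomes in roughly the proportions given by $f_a$. Breaking the resulting tie at random then samples approximately from $f_a$.

Theorem 2.1 contains [1, Theorem 2.1]. The network also fits the other conventions of [1]:

- **Boundedness.** By Lemma 2.1, the output obeys the same bound $\sqrt M$ as the target.
- **Lipschitz continuity.** For fixed weights, $x\mapsto\hat y_x$ is Lipschitz with constant $C\max_k|w_k|$, where $C$ is deterministic. Using the same weights at two inputs shows that $x\mapsto\hat f_x$ is Lipschitz in $\hat W_2$, with a constant that depends on the network.
- **Rounding.** Eq. (2.3) survives rounding the last $d-d_1$ outputs to the nearest category. A component at distance less than $1/2$ from the true category is rounded to it, and any other component already has the maximal cost $1$ in Eq. (2.1).

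Neither zero variances nor the ReLU function is essential.

**Corollary 2.1.** Let $\phi$ be a continuous activation function with $\sup_s|\phi(s)-\rho(s)|<\infty$, such as ReLU, GELU, or ELU. Under Assumption 2.1, for every $\epsilon_1>0$, Eq. (2.3) holds for a fully connected SNN with activation $\phi$, four hidden layers, and a strictly positive variance for every weight.

The proof is given in Appendix B.

## 3. An example

The following example shows why it is useful to weaken the Lipschitz condition.

**Example 3.1.** The classification model of [1, Example 3.1] is

$$y_x=h(\lfloor4x+\xi\rfloor),\qquad x\in[-0.1,1.1],\quad \xi\sim\mathcal N(0,\sigma^2),\quad\sigma>0,$$

where $h$ sends $0,1,2,3,4$ to $3,4,1,2,0$ and every other integer to $5$. For a single categorical component, $\hat W_2^2$ is the total variation distance. Comparing the laws of $4x+\xi$ and $4x'+\xi$ gives

$$\big|P(y_x=3)-P(y_{x'}=3)\big|\le\hat W_2^2(f_x,f_{x'})\le\frac{4|x-x'|}{\sigma\sqrt{2\pi}}.$$

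The upper bound shows that Theorem 2.1 applies. The Lipschitz condition of [1], however, would bound the left-hand side by $L^2|x-x'|^2$. Then $P(y_x=3)=P(0\le4x+\xi<1)$ would have derivative zero throughout the interval, which is false. This model is therefore covered by Assumption 2.1 but not by [1, Assumption 2.1].

## 4. Summary and conclusion

In this work, we proved the universal approximation theorem for SNNs by implementing a nearest-neighbor rule with random tie-breaking. The network copies outcomes from a table, so continuous and categorical components need no separate treatment. The construction is not economical, since a table with $N$ rows uses $N^2+2N$ hidden neurons. As a future direction, one may ask how small the network can be made for smooth targets.

## Appendix A. Proofs of Lemma 2.1 and Theorem 2.1

**Proof of Lemma 2.1.** Each $g_k$ lies in $[0,1]$. If $g_k>0$, then $r_{kl}<1$, and hence $s_k>s_l$, for all $l\ne k$. So at most one $g_k$ is nonzero, and $\hat y_x=\theta y_k$ for some $k$ and some $\theta\in[0,1]$. This point lies in $B$.

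Now let $x\in D$ and write $\kappa=\kappa(x)$. By the choice of $c$,

$$u_k=c+\|x\|_2^2-\|x-x_k\|_2^2\ge1,$$

so the nearest rows are exactly those that maximize $u_k$. For large $t$, all the $w_k$ are positive, and for each $l\ne\kappa$,

$$s_\kappa-s_l=t^2(u_\kappa-u_l)+t(Z_\kappa u_\kappa-Z_lu_l).$$

If row $l$ is not nearest, the coefficient of $t^2$ is positive. If it is nearest, that coefficient vanishes and the coefficient of $t$ is $(Z_\kappa-Z_l)u_\kappa>0$. In both cases $s_\kappa-s_l\to\infty$. Hence, for large $t$, all the $r_{\kappa l}$ vanish, $g_\kappa=1$, and $\hat y_x=y_\kappa$. ∎

**Proof of Theorem 2.1.** Set $\epsilon:=\sqrt{\epsilon_1/19}$.

First, we choose the table. Take $\eta>0$ such that $\hat W_2(f_x,f_{x'})\le\epsilon$ whenever $\|x-x'\|_2\le\eta$. Since $D$ is bounded, there is a finite set $A\subseteq D$ such that every point of $D$ is within $\eta$ of $A$. Partition $B$ into nonempty Borel sets $B_1,\dots,B_J$ of $\|\cdot\|$-diameter at most $\epsilon$. Pick $b_j\in B_j$ and an integer $q\ge4MJ/\epsilon^2$.

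For each $a\in A$ and each $j$, enter the row $(a,b_j)$ exactly $\lfloor qf_a(B_j)\rfloor$ times. Then add at most $J$ further copies of $(a,b_1)$, so that $a$ has exactly $q$ rows. Let $\mu_a$ be the empirical measure of the $q$ outcomes in these rows.

To couple $f_a$ with $\mu_a$, move mass $\lfloor qf_a(B_j)\rfloor/q$ from $B_j$ to $b_j$ for each $j$. Move the remaining mass, which is at most $J/q$, to $b_1$. This gives

$$\hat W_2^2(f_a,\mu_a)\le\epsilon^2+4MJ/q\le2\epsilon^2.$$

Next, fix $x\in D$. Every point $a\in A$ nearest to $x$ is within $\eta$ of $x$, so

$$\hat W_2(f_x,\mu_a)\le\epsilon+\sqrt2\,\epsilon\le3\epsilon.$$

Since $\kappa(x)$ is uniform over the nearest rows, the law $\bar\mu_x$ of $y_{\kappa(x)}$ is the average of these measures $\mu_a$. Averaging the corresponding couplings gives $\hat W_2(f_x,\bar\mu_x)\le3\epsilon$.

Finally, the pair $(y_{\kappa(x)},\hat y_x)$ is a coupling of $\bar\mu_x$ and $\hat f_x$ with values in $B\times B$. Thus $\hat W_2^2(\bar\mu_x,\hat f_x)\le4M\,P(\hat y_x\ne y_{\kappa(x)})$. The triangle inequality and $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ now give

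$$\int_D\hat W_2^2(f_x,\hat f_x)\,\nu(\mathrm dx)\le18\epsilon^2+8M\int_DP\big(\hat y_x\ne y_{\kappa(x)}\big)\,\nu(\mathrm dx).$$

The indicator of $\{\hat y_x\ne y_{\kappa(x)}\}$ is a Borel function of $(x,Z_1,\dots,Z_N)$. By Lemma 2.1, it tends to $0$ almost everywhere as $t\to\infty$. By dominated convergence, the right-hand side is at most $19\epsilon^2=\epsilon_1$ for large $t$. ∎

## Appendix B. Proof of Corollary 2.1

We use a small-variance limit, as in [5]. Fix a network from Theorem 2.1 with error at most $\epsilon_1/4$, and regard its absent connections as weights equal to zero. For $0<\tau\le1$, make two changes:

1. Add $\tau\xi_e$ to the weight of each connection $e$, where the $\xi_e$ are standard Gaussian variables independent of each other and of the $Z_k$.
2. Replace $\rho$ with $\rho_\tau(s):=\tau\phi(s/\tau)$.

The factors $\tau$ and $1/\tau$ in $\rho_\tau$ can be absorbed into the adjacent weights and biases. The result is therefore an SNN of the required kind. Denote its output by $\hat y_x^\tau$ and the law of this output by $\hat f_x^\tau$.

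With $C_\phi:=\sup|\phi-\rho|$, we have $|\rho_\tau(s')-\rho(s)|\le C_\phi\tau+|s'-s|$. Induction over the layers shows that $\hat y_x^\tau\to\hat y_x$ pointwise as $\tau\to0$. Since $D$ is bounded, the same induction bounds $\|\hat y^\tau_x\|_2$ by a polynomial in the $|Z_k|$ and $|\xi_e|$ that does not depend on $x$ or $\tau$. Gaussian variables have finite moments of all orders, so dominated convergence shows that the last term in

$$\int_D\hat W_2^2(f_x,\hat f_x^\tau)\,\nu(\mathrm dx)\le\frac{\epsilon_1}{2}+2\int_D\mathbb E\big[\|\hat y_x^\tau-\hat y_x\|^2\big]\,\nu(\mathrm dx)$$

tends to zero. Any sufficiently small $\tau$ gives Eq. (2.3). ∎

## References

[1] M. Xia and Q. Shen, *A generalized Wasserstein-2 distance approach for efficient reconstruction of random field models using stochastic neural networks*, arXiv:2507.05143, 2025.

[2] M. Xia, Q. Shen, P. Maini, E. Gaffney, and A. Mogilner, *A new local time-decoupled squared Wasserstein-2 method for training stochastic neural networks to reconstruct uncertain parameters in dynamical systems*, arXiv:2503.05068, 2025.

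[3] M. Xia and Q. Shen, *Hierarchical RBF-KAN and RBF-SKAN architectures for multidimensional function approximation and random field learning*, arXiv:2606.02936, 2026.

[4] M. Sharma, S. Farquhar, E. Nalisnick, and T. Rainforth, *Do Bayesian neural networks need to be fully stochastic?*, AISTATS, 2023; arXiv:2211.06291.

[5] S. Farquhar, L. Smith, and Y. Gal, *Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations*, NeurIPS, 2020; arXiv:2002.03704.

[6] M. P. Linhard and M. Filippone, *Sparsifying stochasticity, not capacity: Partial stochasticity via deep weight factorization of prior scales*, arXiv:2610.09886, 2026.

[7] K. Hornik, *Approximation capabilities of multilayer feedforward networks*, Neural Networks, 4 (1991), pp. 251–257.

[8] C. J. Stone, *Consistent nonparametric regression*, Ann. Statist., 5 (1977), pp. 595–620.

[9] U. Lall and A. Sharma, *A nearest neighbor bootstrap for resampling hydrologic time series*, Water Resour. Res., 32 (1996), pp. 679–693.

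[10] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[11] R. P. Lippmann, *An introduction to computing with neural nets*, IEEE ASSP Magazine, 4 (1987), pp. 4–22.

[12] O. J. Murphy, *Nearest neighbor pattern classification perceptrons*, Proc. IEEE, 78 (1990), pp. 1595–1598.

[13] H. Mostafa and G. Cauwenberghs, *A learning framework for winner-take-all networks with stochastic synapses*, arXiv:1708.04251, 2017.

[14] P. Clément and W. Desch, *An elementary proof of the triangle inequality for the Wasserstein metric*, Proc. Amer. Math. Soc., 136 (2008), pp. 333–339.
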